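# Eigenvalues of All Iterates Control Planar and Dissipative Maps, but Not Driven Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bengio, Simard and Frasconi define robust latching by requiring the Jacobian of every iterate of a map to have spectral radius below one. Imposed on the first iterate alone, this is LaSalle's discrete Markus–Yamabe condition, which fails to imply global stability even in the plane. We show that the condition on all iterates, imposed at every point, does imply global stability for planar $C^1$ maps with a fixed point and for dissipative $C^1$ maps in every dimension. No uniform margin is needed, and no fixed number of iterates suffices. The condition does not, however, make gradients vanish in the presence of inputs. We construct planar systems that satisfy it everywhere and whose gradients explode almost surely under bounded random noise. In a bounded connected trapping region with bounded Jacobian and uniformly distributed noise, testing eigenvalues along driven trajectories restores exponential decay.

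## 1 Introduction

We study the system

$$a_t=M(a_{t-1})+u_t,\qquad a_t,u_t\in\mathbf R^n, \tag{1}$$

where $M$ is a $C^1$ map. Write $\rho$ for the spectral radius. Bengio, Simard and Frasconi [3] call a state $x$ in the basin of an attractor *robustly latched* if

$$\rho\big((M^l)'(x)\big)<1\qquad\text{for every } l\ge 1. \tag{E}$$

Their vanishing gradient theorem [3, Theorem 4] asserts that $\partial a_t/\partial a_0\to0$ as long as the state stays latched. Its proof treats (E) as a bound on the norm of $M'$. Under a uniform norm bound below one, the conclusion is correct. Condition (E) is much weaker, and this leaves three questions:

1. Does (E) force the autonomous system to converge?
2. Are all the iterates needed?
3. Does (E) make the gradient vanish when there are inputs?

The first question is close to a classical one. LaSalle [11] asked whether a fixed point attracts every orbit when $\rho(M'(x))<1$ everywhere. This holds for triangular maps and for planar polynomial maps [6]. It fails for polynomial maps in dimension three [5] and, by an example of Szlenk, for rational maps of the plane [6]. Planar counterexamples can be dissipative [1] and can contain horseshoes [18].

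Two earlier results bear directly on (E). Kellogg [10] proved that a self-map of a convex set has a unique fixed point if 1 is never an eigenvalue of its derivative. Applied to iterates, this excludes periodic orbits (see also [2]), but it does not address other kinds of recurrence. Morris [13] proved that spectral radii of long products recover the top Lyapunov exponent almost everywhere. Under (E), this shows only that exponents on compact invariant sets are at most zero, and Section 2 shows that zero occurs. For recurrent networks, it is known that the spectral radius of the weight matrix does not decide stability under inputs [17]. Gradients on particular types of attractor are analyzed in [12, 15].

We answer the first question positively for planar maps with a fixed point, and in every dimension for dissipative maps and bounded trapping regions. To our knowledge these results are new. The main idea is to view a near-return of an orbit as an exact solution of $x-M^l(x)=v$ with $v$ small, and then to count solutions. The answer to the second question is yes, and the answer to the third is no.

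Sections 2 and 3 give two small examples. Section 4 contains the main results, and Section 5 examines weaker and stronger hypotheses. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $B_r$ is the open ball of radius $r$ about the origin.

## 2 A Minimal Example

Identify $\mathbf R^2$ with $\mathbf C$, let $\alpha/\pi$ be irrational, and take a smooth map with

$$M(z)=e^{i\alpha}z/|z|\qquad\text{for } |z|\ge 1/2.$$

On this region $(M^l)'(z)$ has norm $1/|z|$ and eigenvalues $0$ and $\cos(l\alpha)/|z|$. Hence (E) holds on $\{|z|\ge1\}$, and the unit circle is a hyperbolic attractor in the sense of [3]. Yet on the circle, with zero input, $\|\partial a_t/\partial a_0\|=1$ for all $t$.

The latch is fragile, because (E) fails just inside the circle. A convergence proof must therefore use (E) at points off the attractor.

## 3 A Two-Unit Network with Exploding Gradient

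Let $f=3\tanh$ and $M(x,y)=(f(y),f(x))$. This is a standard recurrent network with symmetric weights. It has sinks at $\pm(\bar x,\bar x)$, where $\bar x=f(\bar x)>0$. Put

$$D=\{x\ge1,\ y\ge 1,\ \max(x,y)\ge1.37\},\qquad r=f(1)-1 .$$

Since $f(1)-r/\sqrt2>1.37$, no sequence of inputs with $|u_t|\le r$ takes the state out of $D$. Every autonomous orbit in $D$ converges to $(\bar x,\bar x)$.

On $D$ we have $\rho(M')^2=f'(x)f'(y)<1.26\cdot0.69<1$. For $l\ge2$ we have $\|(M^l)'\|\le1.26\cdot0.13^{\,l-1}<1$. So every state in $D$ is latched.

Now start at $(1,\bar x)$ and alternate the inputs $(0,-r)$ and $(-r,0)$. The state alternates between $(1,\bar x)$ and $(\bar x,1)$, and

$$\|\partial a_t/\partial a_0\|=f'(1)^t>1.25^{\,t}.$$

Thus [3, Theorem 4] is false with latching defined by eigenvalues.

## 4 Latching with Eigenvalue Conditions

### 4.1 Analysis

**Definition 1** *An* $r$-trap *is a nonempty bounded open set $U$ such that $M(U)+B_r\subset U$, where $r>0$.*

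Suppose that a system stays bounded and latched under all inputs in $B_r$. Then the states it can reach form an $r$-trap on which (E) holds.

**Theorem 1** *Let (E) hold on an $r$-trap $U$.*

*(a) $U$ contains finitely many periodic orbits. All are attracting, and every orbit in $U$ converges to one of them. Every set $X=M(X)\subset U$ is finite.*

*(b) If $U$ is connected, a single fixed point attracts all of $U$.*

*(c) There are $r_0>0$, $C$ and $\theta<1$ such that $\|\partial a_t/\partial a_0\|\le C\theta^t\|M'(a_0)\|$ for $t\ge1$, whenever $a_0\in U$ and all inputs satisfy $|u_t|\le r_0$.*

The proofs of all theorems are in the Appendix.

The definitions in [3] allow infinite attractors, including chaotic ones. Theorem 1 shows that these cannot occur inside a trap on which (E) holds.

### 4.2 Global Stability

**Definition 2** *A map $M:\mathbf R^n\to\mathbf R^n$ is* dissipative *if some bounded set is visited by every orbit.*

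Every map with bounded range is dissipative, including $M(a)=W\tanh(a)+b$.

**Theorem 2** *A dissipative $C^1$ map that satisfies (E) on $\mathbf R^n$ has a fixed point that attracts every orbit.*

In the plane, a fixed point can replace dissipativity.

**Theorem 3** *Let $M$ be $C^1$, with $M(0)=0$, and let (E) hold on $\mathbf R^n$.*

*(a) If $n=2$, every orbit converges to $0$.*

*(b) If $n$ is arbitrary and $M'$ is bounded, every orbit either converges to $0$ or tends to infinity.*

Part (a) is a discrete-time counterpart of the planar Markus–Yamabe theorem for differential equations [8, 9], and it uses the injectivity result behind that theorem. The main work is to rule out escaping orbits. We show that each one would produce a whole line outside the basin. The component of the basin containing $0$ would then be a strip or a half-plane, and (E) excludes both.

### 4.3 Effect of Noise on the Gradient

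The input in Section 3 was chosen adversarially. Random inputs can have the same effect, even when (E) holds everywhere with an arbitrarily strong margin.

**Theorem 4** *For all $s>0$, $\theta\in(0,1)$ and $\Lambda>0$, there is a compactly supported $C^\infty$ map $M:\mathbf R^2\to B_s$ with $M(0)=0$ and the following properties.*

*(a) $\rho((M^l)'(x))\le\theta^l$ for all $x$ and all $l\ge1$.*

*(b) If $u_0,u_1,\dots$ are independent and uniform on $B_s$, and $a_0=u_0$, then almost surely*

$$\liminf_{t\to\infty}\frac1t\log\Big\|\frac{\partial a_t}{\partial a_0}\Big\|\ge\Lambda .$$

Placing translated copies of this system in two distant discs gives a one-bit latch. It never loses its bit and always satisfies (E), while its gradient explodes.

For $s\le1$, the disc $B_2$ is a 1-trap for this map. So $r_0$ in Theorem 1(c) has no positive lower bound in terms of the trap and the eigenvalue margin.

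## 5 Alternative Hypotheses

### 5.1 Finitely Many Iterates

The counterexamples to LaSalle's question concern $l=1$. The failure persists for any fixed number of iterates.

**Theorem 5** *For every $N$ there is a $C^\infty$ map of $\mathbf R^2$ with bounded range and $M(0)=0$ such that $\rho((M^l)'(x))<1$ for all $x$ and all $1\le l\le N$, while an iterate of $M$ has a hyperbolic horseshoe.*

A finite test does exist once a contracting neighborhood is known.

**Theorem 6** *Let $M:\mathbf R^n\to\overline{B}_R$ be $C^1$, with $|M(x)|\le|x|/2$ on $\overline B_r$. Put $N=\lfloor(1+4R/r)^n\rfloor$. If 1 is not an eigenvalue of $(M^l)'(x)$ for any $x$ and any $1\le l\le N$, then every orbit enters $\overline B_r$ within $N$ steps.*

### 5.2 Eigenvalues Along Driven Trajectories

Condition (E) inspects only the future in which the input is switched off. Inspecting all admissible futures repairs the vanishing gradient theorem for uniform noise, at the full noise level.

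**Theorem 7** *Let $U$ be a connected $r$-trap on which $M'$ is bounded. Suppose that $\rho(\partial a_l/\partial a_0)<1$ for all $l\ge1$, all $a_0\in U$ and all inputs in $B_r$. If $a_0\in U$ and the inputs are independent and uniform on $B_r$, then almost surely*

$$\limsup_{t\to\infty}\frac1t\log\Big\|\frac{\partial a_t}{\partial a_0}\Big\|<0 .$$

## 6 Conclusion

The eigenvalue condition introduced in [3] is a valid stability criterion for planar maps with a fixed point and for dissipative maps, two settings in which LaSalle's condition fails. It cannot be restricted to the attractor or to a fixed number of iterates. On a trap, it makes gradients vanish for sufficiently small inputs, but not for all inputs that keep the system latched. None of this affects the conclusions of [3] for systems that contract uniformly in norm.

Two questions remain open. We do not know whether Theorem 3(a) holds for $n\ge3$ without dissipativity. We also do not know whether $N$ in Theorem 6 must grow exponentially with $n$.

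## Appendix

We use the following known facts.

**(S)** If $M(p)=p$ and $\rho(M'(p))<1$, the basin of $p$ is open. On its compact subsets, $M^l\to p$ and $(M^l)'\to0$ uniformly.

**(H)** A $C^1$ local diffeomorphism of $\mathbf R^n$ is bijective if it is proper, or if the inverse of its Jacobian is bounded (Hadamard; see [16]).

**(P)** A $C^1$ map of $\mathbf R^2$ is injective if, at every point, both eigenvalues of its Jacobian have negative real part [8, 9].

### Proof of Theorem 1

The set $K=\overline{M(U)}$ is compact, and $K+B_r\subset U$. Put $G_l(x)=x-M^l(x)$ on $U$. By (E),

$$0<|\det G_l'|<2^n .$$

*Counting solutions.* If $Q\subset B_r$ is compact, then $G_l^{-1}(Q)$ is a closed subset of the compact set $K+Q\subset U$. Thus $G_l:G_l^{-1}(B_r)\to B_r$ is a proper local diffeomorphism, hence a finite covering, possibly with no sheets. Since the ball is simply connected, each sheet maps diffeomorphically onto it. Therefore

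$$\#\{x\in U:G_l(x)=v\}=\#\{x\in U:M^l(x)=x\}\qquad(|v|<r). \tag{2}$$

By the determinant bound, each sheet has volume at least $2^{-n}\operatorname{vol}B_r$. The sheets are disjoint, so the number in (2) is at most $2^n\operatorname{vol}U/\operatorname{vol}B_r$ for every $l$. Any finite set of periodic points is fixed by a single iterate. Hence the set $P$ of periodic points in $U$ is finite. Let $q$ be a common period, with $q=1$ if $P$ is empty.

*Locating solutions.* By (E), each $p\in P$ is a sink of $M^q$. Choose $0<\delta<r/2$ so that the balls $D_p=p+\overline B_{2\delta}$ are disjoint and lie in the respective basins. By (S), there is a positive multiple $l_0$ of $q$ such that $|M^l-p|\le\delta$ on $D_p$ for all $p\in P$ and all positive multiples $l$ of $l_0$.

For such $l$ and for $|v|\le\delta$, the map $y\mapsto v+M^l(y)$ sends $D_p$ into itself. Brouwer's theorem gives a solution of $G_l(y)=v$ in each $D_p$. By (2), there are no other solutions.

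*Convergence.* Let $a_t$ be an autonomous orbit in $U$. The sequence $a_0,a_{l_0},a_{2l_0},\dots$ is bounded, so two of its terms satisfy $|a_i-a_{i+l}|\le\delta$ with $l>0$. This says that $|G_l(a_i)|\le\delta$. Hence $P$ is nonempty, $a_i$ lies in some $D_p$, and the orbit converges to the orbit of $p$.

The basins of the points of $P$ under $M^q$ therefore partition $U$ into open sets. This gives (b). Each basin meets $K$ in a compact set, so $M^{qj}(K)$ approaches $P$ uniformly. An invariant set $X\subset U$ lies in every $M^{qj}(K)$, hence in $P$. This completes (a).

For (c), let $K'=K+\overline B_{r/2}$. By (S), there is an $m$ with $\|(M^m)'\|\le1/4$ on $K'$. By uniform continuity, there is $0<r_0\le r/2$ such that every $m$-step driven Jacobian starting in $K'$, with inputs of norm at most $r_0$, has norm at most $1/2$. All states from time 1 onward lie in $K'$, where $M'$ is bounded. Multiplying blocks of length $m$ gives (c). $\square$

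### Proof of Theorem 2

Let $V$ be an open ball visited by every orbit. By compactness, there is an $N$ such that every point of $\overline V$ is mapped into $V$ at some time in $\{1,\dots,N\}$. The compact set $A=\bigcup_{j=0}^N M^j(\overline V)$ then contains every forward orbit starting in $\overline V$.

Let $W\supset A$ be an open ball. By compactness again, all points of $\overline W$ reach $V$ within some number $m\ge1$ of steps. Thus $M^m(W)\subset A$, and $W$ is a connected trap for $M^m$.

The map $M^m$ satisfies (E). By Theorem 1(b), one point $p$ attracts all of $W$ under $M^m$. Every orbit of $M$ eventually stays in $A$, so each of its $m$ residue subsequences converges to $p$. The whole orbit therefore converges to $p$, and $M(p)=p$ by continuity. $\square$

### Proof of Theorem 3

Let $\Omega$ be the basin of $0$. Both $\Omega$ and its complement are mapped into themselves.

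**Lemma 1** *Assume the hypotheses of either part of Theorem 3. For every $v\in\Omega$ there are $\delta>0$ and $l_0$ such that, for $l\ge l_0$ and $-1<\lambda<1$,*

$$|x-\lambda M^l(x)-v|\le\delta\quad\Longrightarrow\quad x\in\Omega .$$

*Proof.* First, $G=\mathrm{id}-\lambda M^l$ is injective. In the plane this follows from (P) applied to $-G$. If $M'$ is bounded, then $G'$ has bounded entries and $|\det G'|\ge(1-|\lambda|)^n$, so (H) applies.

Choose $\delta$ with $D=v+\overline B_{2\delta}\subset\Omega$. Then choose $l_0$ with $|M^l|\le\delta$ on $D$ for $l\ge l_0$. If $|G(x)-v|\le\delta$, the map $y\mapsto G(x)+\lambda M^l(y)$ sends $D$ into itself. It has a fixed point $y$, which satisfies $G(y)=G(x)$. Hence $x=y\in\Omega$. $\square$

*Step 1: orbits outside $\Omega$ tend to infinity.* Take $\delta$ and $l_0$ from Lemma 1 with $v=0$. An orbit with a bounded subsequence contains a point $y$ with $|y-M^l(y)|<\delta$ for some $l\ge l_0$. The lemma, with $\lambda$ close to 1, gives $y\in\Omega$. This proves (b).

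From now on let $n=2$, and suppose for contradiction that $\Omega\ne\mathbf R^2$.

*Step 2: each point outside $\Omega$ lies on a line outside $\Omega$.* Let $x\notin\Omega$, and let $e$ be a limit point of $M^l(x)/|M^l(x)|$. For $s\in\mathbf R$, put $\lambda_l=-s/|M^l(x)|$. Then $\lambda_l\to0$, and along a subsequence

$$x-\lambda_lM^l(x)\to x+se .$$

If $x+se$ were in $\Omega$, Lemma 1 would give $x\in\Omega$. So the line $L_x=x+\mathbf Re$ misses $\Omega$.

*Step 3: convexity.* Let $\Omega_0$ be the component of $\Omega$ containing $0$. Its boundary is nonempty and disjoint from $\Omega$. Since $M(\Omega_0)\subset\Omega_0$, we have $M(\partial\Omega_0)\subset\partial\Omega_0$.

For $x\in\partial\Omega_0$, let $H_x$ be the open half-plane bounded by $L_x$ that contains $\Omega_0$. The intersection of these half-planes is connected, contains $\Omega_0$, and misses $\partial\Omega_0$. Therefore

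$$\Omega_0=\bigcap_{x\in\partial\Omega_0}H_x , \tag{3}$$

and $\Omega_0$ is convex.

*Step 4: $\Omega_0$ is a strip or a half-plane.* The set $C=\{v:sv\in\Omega_0\text{ for all }s\ge0\}$ is a closed convex cone other than $\mathbf R^2$. By Step 1 the boundary of $\Omega_0$ is unbounded, so $C\neq\{0\}$. If $C$ is a line, $\Omega_0$ is a strip.

Otherwise the unit vectors outside $C$ form a single open arc $I$, and $x\mapsto x/|x|$ is a homeomorphism from $\partial\Omega_0$ onto $I$. Thus $M$ induces a continuous self-map of $I$, which has no fixed point by Step 1. Such a map moves all points in the same direction, so all its orbits converge to the same endpoint $e$ of $I$. Every boundary line $L_x$ is then parallel to $e$, and (3) proves the claim.

*Step 5: contradiction.* The boundary consists of one or two lines and is mapped continuously into itself. Hence one of these lines, $L=b+\mathbf Re$, satisfies $M^2(L)\subset L$. Take $\delta$ and $l_0$ as in Step 1, fix an even $l\ge l_0$, and write

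$$M^l(b+se)=b+\phi(s)e .$$

The number $\phi'(s)$ is an eigenvalue of $(M^l)'(b+se)$, so $|\phi'|<1$. Choose $\lambda\in(0,1)$ with $(1-\lambda)|b|\le\delta$. The contraction $\lambda\phi$ has a fixed point $s$, and the point $x=b+se$ satisfies

$$x-\lambda M^l(x)=(1-\lambda)b .$$

Lemma 1 gives $x\in\Omega$, although $x\in\partial\Omega_0$. $\square$

### Proof of Theorem 4

Conjugating by a dilation does not change Jacobians, so we take $s=1$. Let $J$ be the rotation by $\pi/2$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,4]$ and to 0 on $[9,\infty)$, with $|\chi'|\le1$. For $k\ge1$, to be fixed later, put $\eta=\theta^2/(37k)$ and

$$g(z)=\eta\,\chi(z)\sin(kz/\eta),\qquad M(x)=g(|x|^2)\,Jx .$$

Then $|M|\le3\eta<1$. With $z=|x|^2$,

$$M'(x)=J\big(g(z)I+2g'(z)\,xx^{\mathsf T}\big).$$

*(a)* This matrix has trace zero, norm at most $37k$, and determinant $g\,(g+2zg')$. Hence $\rho(M')=|\det M'|^{1/2}\le(37k\eta)^{1/2}=\theta$.

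On $\overline B_{3\eta}$ we have $\|M'\|\le3kz\le27k\eta^2$. Every orbit is in this ball after one step. For $l\ge2$, therefore,

$$\|(M^l)'\|\le37k\,(27k\eta^2)^{l-1}\le(37k\eta)^l\le\theta^l .$$

*(b)* Given the past, $a_t$ has density at most $1/\pi$ and lies in $B_2$. Let $v$ be a unit vector, let $0<z\le4$, and let $\psi$ be the angle from $v$ to $x$. Projecting $M'(x)v$ on the direction of $Jx$ gives

$$|M'(x)v|\ge|\cos\psi|\,\big|\eta\sin(kz/\eta)+2kz\cos(kz/\eta)\big|\ge2kz\,|\cos\psi|\,|\cos\varphi(z)|, \tag{4}$$

where $\varphi(z)=kz/\eta-\arctan\big(\eta/(2kz)\big)$.

We have $\varphi'\ge k/\eta$, and $\varphi((0,4])$ has length at most $5k/\eta$. A change of variable shows that $\int_0^4\log^2|\cos\varphi(z)|\,dz$ is bounded by an absolute constant. The area element is $\frac12\,dz\,d\psi$. Together with (4) and $\|M'\|\le37k$, this gives

$$\frac1\pi\int_{B_2}\log^2\frac{|M'(x)v|}{k}\,dx\le C_0^2 \tag{5}$$

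for an absolute constant $C_0>0$.

Fix a unit vector $v_0$, and define

$$v_{t+1}=\frac{M'(a_t)v_t}{|M'(a_t)v_t|},\qquad \xi_t=\log\frac{|M'(a_t)v_t|}{k}.$$

These are well defined almost surely, and $v_t$ depends only on $a_0,\dots,a_{t-1}$. By (5), $\xi_t$ has conditional second moment at most $C_0^2$, hence conditional mean at least $-C_0$. The strong law for martingale differences with bounded variances gives, almost surely,

$$\liminf_{t\to\infty}\frac1t\log\Big|\frac{\partial a_t}{\partial a_0}v_0\Big|=\log k+\liminf_{t\to\infty}\frac1t\sum_{j<t}\xi_j\ge\log k-C_0 .$$

Take $k=e^{\Lambda+C_0}$. $\square$

### Proof of Theorem 5

We spread a chaotic map over a long periodic orbit of a rotation, a device in the spirit of [14].

There is a smooth area-preserving isotopy $\Phi_s$, $0\le s\le1$, compactly supported in $B_1$, such that $\Phi_0=\mathrm{id}$ and $\Phi_1$ has a hyperbolic horseshoe. Indeed, the Hénon map $(x,y)\mapsto(c-x^2-y,\,x)$ has one for large $c$ [7]. This map is a rotation followed by a shear. Cut off the Hamiltonians of both far from the horseshoe, and rescale.

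Let $R_\alpha$ denote rotation by $\alpha$, and fix $\alpha_0$ with $\alpha_0/\pi$ irrational. There is a $\delta>0$ such that every product of between 1 and $N$ matrices, each within $\delta$ of $R_{\alpha_0}$, has trace in $(-2,2)$.

Choose $\alpha=2\pi p/q$ within $\delta/2$ of $\alpha_0$, with $p$ and $q$ coprime and $q$ large. Take a disc $D_0\subset B_1\setminus\{0\}$ so small that the discs $D_j=R_\alpha^jD_0$, $0\le j<q$, are disjoint. Identify $D_0$ with $B_1$ by a similarity, and $D_j$ with $D_0$ by $R_\alpha^j$.

Let $S$ act on $D_j$ as $\Phi_{(j+1)/q}\circ\Phi_{j/q}^{-1}$, and as the identity elsewhere. Then $\|S'-I\|=O(1/q)$, whatever the size of the discs. For large $q$, the map $A=R_\alpha\circ S$ has the following properties:

- It preserves area, fixes $0$, and equals $R_\alpha$ outside $B_1$.
- Its Jacobian is everywhere within $\delta$ of $R_{\alpha_0}$.
- The restriction of $A^q$ to $D_0$ is conjugate to $\Phi_1$.

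Let $h(x)=\kappa(|x|)\,x/|x|$, where $\kappa$ is smooth and bounded, $0\le\kappa'\le1$, and $\kappa(s)=s$ for $s\le2$. Then $\|h'\|\le1$. Define

$$M=(1-\varepsilon)\,A\circ h .$$

Take $\varepsilon>0$ so small that $2(1-\varepsilon)^N>1$ and that the horseshoe of $A^q$ persists for $M^q$. Let $1\le l\le N$.

If $|x|\le2$, the orbit of $x$ stays in $\overline B_2$. Then $(M^l)'(x)$ is $(1-\varepsilon)^l$ times a matrix with determinant 1 and trace in $(-2,2)$. Its spectral radius is $(1-\varepsilon)^l$.

If $|x|>2$, the first $N$ applications of $A$ take place outside $\overline B_1$, where $A$ is a rotation. Then $\|(M^l)'(x)\|\le(1-\varepsilon)^l$. $\square$

### Proof of Theorem 6

By a volume comparison, two of the points $a_1,\dots,a_{N+1}\in\overline B_R$ satisfy $|a_i-a_{i+l}|\le r/2$, with $1\le i,l\le N$. The map $G=\mathrm{id}-M^l$ is a proper local diffeomorphism, so it is injective by (H). The map $y\mapsto G(a_i)+M^l(y)$ sends $\overline B_r$ into itself and has a fixed point $y$. Since $G(y)=G(a_i)$, we get $a_i=y\in\overline B_r$. $\square$

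### Proof of Theorem 7

Zero inputs give (E), so Theorem 1 provides a fixed point $p$ that attracts $U$ uniformly. Put $D=p+B_{r/2}\subset U$.

*A matrix semigroup.* Let $\Sigma$ consist of the products $M'(b_{l-1})\cdots M'(b_0)$ for which

$$b_0\in D,\qquad |b_j-M(b_{j-1})|<r\quad(0<j<l),\qquad M(b_{l-1})\in D .$$

Any two points of $D$ are less than $r$ apart, so these paths can be concatenated. Thus $\Sigma$ is a semigroup, and by hypothesis its elements have spectral radius below 1.

We now use a standard reduction (compare [4]). Over $\mathbf C$, put $\Sigma$ in block triangular form with irreducible diagonal blocks. Each diagonal semigroup is bounded. For blocks of size one this is clear. For a larger block, Burnside's theorem gives a basis $E_i$ of the full matrix algebra inside the semigroup, and $|\operatorname{tr}(AE_i)|\le n$ for every element $A$. On each block, use the norm $\sup_A|Av|$, where $A$ ranges over that semigroup and the identity. All diagonal blocks then have operator norm at most 1.

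*Regeneration.* Let $\tau_1<\tau_2<\cdots$ be the times $t$ at which $M(a_{t-1})\in D$ and $a_t\in D$. At such a time, $a_t$ is uniform on $D$ and independent of the earlier states. Hence the matrices

$$A_j=\partial a_{\tau_{j+1}}/\partial a_{\tau_j}\in\Sigma$$

are independent and identically distributed.

From any state, a fixed number of sufficiently small inputs produces a regeneration. So $\tau_1$ and the gaps $\tau_{j+1}-\tau_j$ have exponential tails. Since $M'$ is bounded, $\max_{i\le j}\|A_i\|\le e^{o(j)}$ almost surely.

*Contraction.* Divide the $A_j$ into consecutive groups of $m$. Call a group *good* if every diagonal block of its product has norm at most $1/2$. With positive probability, the state stays arbitrarily near $p$ for $m$ steps. Each of these steps is then a regeneration, and the product is near $M'(p)^m$. For a large fixed $m$, a group is therefore good with probability $c>0$.

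Expand a block of $A_j\cdots A_1$ over monotone paths of block indices. The number of terms is polynomial in $j$, and each term has at most $n-1$ off-diagonal factors. Every good group without such a factor contributes at most $1/2$. By the law of large numbers, almost surely

$$\|A_j\cdots A_1\|\le2^{-cj/m}\,e^{o(j)} .$$

Finally, $\tau_j/j$ converges to a finite limit, and the incomplete first and last segments contribute a factor at most $e^{o(t)}$. $\square$
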